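# A short proof of asymptotic normality for multi-class classification based on the Euclidean distance in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyodo, Yamada and Furukawa (2015) showed that the Euclidean distance-based discriminant functions for a fixed number of populations are jointly asymptotically normal when the dimension and the sample sizes diverge. They assume fourth-moment conditions, comparable sample sizes, comparable covariance matrices without a dominant eigenvalue, and a convergent correlation matrix. They also assume either that the mean differences contribute negligibly to the variance, or that this contribution is of the same order as the rest and is spread over independent coordinates. Each case is handled by its own martingale. In this paper, we prove the theorem under the same assumptions by conditioning once on the observation to be classified. Apart from Lévy's continuity theorem, the proof needs only a variance bound for quadratic forms and Taylor's formula. We also give a short proof of the consistency of their estimator of the misclassification probability (with one misprint corrected), when in addition the standardized cut-off points converge.

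*Key words and phrases*: asymptotic normality, characteristic function, Euclidean distance-based classifier, high-dimensional data, misclassification probability.

## 1 Introduction

We consider the problem of assigning a $p$-dimensional observation $\boldsymbol x$ to one of the populations $\Pi_1,\dots,\Pi_{q+1}$, given a training sample $\boldsymbol x_{k1},\dots,\boldsymbol x_{kN_k}$ from each $\Pi_k$. When $\boldsymbol x\in\Pi_g$, the model is

$$
\boldsymbol x=\Gamma_g\boldsymbol z+\boldsymbol\mu_g,\qquad 
\boldsymbol x_{kj}=\Gamma_k\boldsymbol z_{kj}+\boldsymbol\mu_k,\qquad \Sigma_k=\Gamma_k\Gamma_k'.
$$

The vectors $\boldsymbol z$ and $\boldsymbol z_{kj}$ are independent, have mean $\boldsymbol 0$ and covariance matrix $I_p$, and are identically distributed within each sample. Each of them, written as $(\zeta_1,\dots,\zeta_p)'$, is subject to one of the following conditions, where $K\ge3$ is a constant.

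(C1) $\mathrm E[\zeta_r^4]\le K$, $\ \mathrm E[\zeta_{r_1}^2\zeta_{r_2}^2]=1$ for $r_1\ne r_2$, and $\mathrm E[\zeta_{r_1}\zeta_{r_2}\zeta_{r_3}\zeta_{r_4}]=0$ for $r_1\notin\{r_2,r_3,r_4\}$.

(C2) $\mathrm E[\zeta_r^4]\le K$, and $\zeta_1,\dots,\zeta_p$ are independent.

Clearly (C2) implies (C1).

Let $\overline{\boldsymbol x}_k$ and $S_k$ be the mean and the unbiased covariance matrix of the $k$-th sample. The discriminant functions are

$$
W_{hg}=\|\boldsymbol x-\overline{\boldsymbol x}_h\|^2-\|\boldsymbol x-\overline{\boldsymbol x}_g\|^2-\frac{\operatorname{tr}S_h}{N_h}+\frac{\operatorname{tr}S_g}{N_g}.\tag{1.1}
$$

Given non-random $c_1,\dots,c_{q+1}$, the rule selects $\Pi_g$ if $W_{hg}>c_g-c_h$ for every $h\ne g$. Its probability of misclassifying a member of $\Pi_g$ is

$$
e_g=1-\Pr(W_{hg}>c_g-c_h\text{ for all }h\ne g\mid \boldsymbol x\in\Pi_g).
$$

Rules of this kind were studied by Chan and Hall (2009) and by Aoshima and Yata (2014), who obtained a normal limit for a single discriminant function. Further univariate limits are given in Aoshima and Yata (2015, Theorems 3.1 and 3.2) and Ahmad and Pavlenko (2016). Yamada et al. (2015) constructed a consistent estimator of $e_g$ for two classes; see also Watanabe et al. (2019). Hyodo et al. (2015) proved the joint asymptotic normality of $(W_{hg})_{h\ne g}$ and used it to estimate $e_g$ for several classes. Their proof applies the martingale central limit theorem twice: along the observations under (C1), and along the coordinates under (C2). Each application requires its own analysis of conditional variances and fourth moments. We know of no earlier proof of their theorem that avoids martingales.

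In this paper, we give such a proof. Given $\boldsymbol x$, the training data enter the leading term of (1.1) as a sum of independent variables, whose variance hardly depends on $\boldsymbol x$. This sum therefore contributes a Gaussian factor to the characteristic function, under (C1) and (C2) alike. What remains is a linear form in $\boldsymbol z$ with non-random coefficients, which takes one line in each case.

The tools are not new. The decomposition (2.2) and the concentration of a quadratic form in $\boldsymbol x$ already appear in Hyodo et al. (2015). Lemma A.1 is a standard calculation (cf. Chen et al. (2010)), and Lemma A.2 is the textbook estimate behind Lyapunov's theorem. Conditioning on one factor of a bilinear form is a familiar device; see Liu (2026) for a recent use. For empirical risk minimization, Yaakoubi et al. (2026) and Zhang et al. (2026) likewise describe a score as a projection of the test point plus independent Gaussian noise. Our treatment of the estimators rests on the permutation argument of Hoeffding (1963, Section 5).

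Section 2 contains the proof of joint normality. Section 3 treats the estimator of $e_g$, and Section 4 concludes. The auxiliary lemmas are proved in the Appendix.

## 2 Asymptotic normality of the discriminant functions

Put $\boldsymbol\delta_{gh}=\boldsymbol\mu_g-\boldsymbol\mu_h$ and $\tau_{kl}=\operatorname{tr}\Sigma_k\Sigma_l$. For distinct $g,h,h'$, define

$$
\begin{aligned}
\sigma_{hg}^2&=4\boldsymbol\delta_{gh}'\Sigma_g\boldsymbol\delta_{gh}+\frac{4\tau_{gg}}{N_g}+\frac{4\tau_{gh}}{N_h},\qquad
\sigma_{hg,h'g}=4\boldsymbol\delta_{gh}'\Sigma_g\boldsymbol\delta_{gh'}+\frac{4\tau_{gg}}{N_g},\\
\omega_{hg}^2&=\frac{4\tau_{gg}}{N_g}+\frac{4\tau_{gh}}{N_h}+\frac{2\tau_{gg}}{N_g(N_g-1)}+\frac{2\tau_{hh}}{N_h(N_h-1)}.
\end{aligned}
$$

The assumptions of Hyodo et al. (2015) are the following, imposed for all $k,l$ and all ordered pairs $g\ne h$.

(A0) $q$ is fixed, $p,N_1,\dots,N_{q+1}\to\infty$, and $N_k\asymp N_l$.

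(A1) $\operatorname{tr}\Sigma_k^4/\tau_{kk}^2\to0$, and $\tau_{kl}/\tau_{kk}$ has a limit in $(0,\infty)$.

(A2′) $\boldsymbol\delta_{gh}'\Sigma_g\boldsymbol\delta_{gh}/\omega_{hg}^2\to0$.

(A2) $\boldsymbol\delta_{gh}'\Sigma_h\boldsymbol\delta_{gh}/(N_h\sigma_{hg}^2)\to0$.

(A3) $\max_r(\Gamma_g'\boldsymbol\delta_{gh})_r^2\big/\boldsymbol\delta_{gh}'\Sigma_g\boldsymbol\delta_{gh}\to0$, and $\boldsymbol\delta_{gh}'\Sigma_g\boldsymbol\delta_{gh}\asymp\tau_{gg}/N_g$.

They are used in two combinations:

$$
\text{(I) (C1), (A0), (A1), (A2′);}\qquad\text{(II) (C2), (A0), (A1), (A2), (A3).}
$$

Fix $g$. Let $\boldsymbol v_g$ be the vector with components $(W_{hg}-\mathrm E[W_{hg}])/\sigma_{hg}$, $h\ne g$. Let $R_p$ be the $q\times q$ matrix with unit diagonal and off-diagonal entries $\sigma_{hg,h'g}/(\sigma_{hg}\sigma_{h'g})$. As in the original statement, $R=\lim R_p$ is assumed to exist throughout.

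**Theorem 2.1** (Hyodo et al. (2015)). *Let $\boldsymbol x\in\Pi_g$. Under (I) or (II), $\boldsymbol v_g\xrightarrow{d}\mathcal N(\boldsymbol 0,R)$.*

**Proof.** Write $n=\min_kN_k$, $\tau=\tau_{gg}$, $s^2=\tau/n$ and $\lambda=\max_k\|\Sigma_k\|$, with the operator norm. The assumptions give

$$
\tau_{kl}\asymp\tau,\qquad \lambda^2=o(\tau),\qquad \boldsymbol\delta_{gh}'(\Sigma_g+\Sigma_h)\boldsymbol\delta_{gh}=O(s^2),\qquad \sigma_{hg}\asymp\omega_{hg}\asymp s.\tag{2.1}
$$

Indeed, the first two relations follow from (A1) and $\|\Sigma_k\|^4\le\operatorname{tr}\Sigma_k^4$. The others then follow from (A0) together with (A2′) or (A3), applied to $(g,h)$ and $(h,g)$.

*Step 1: the leading term.* Let $\boldsymbol y=\boldsymbol x-\boldsymbol\mu_g$, $\boldsymbol y_{kj}=\boldsymbol x_{kj}-\boldsymbol\mu_k$, $\overline{\boldsymbol y}_k=\overline{\boldsymbol x}_k-\boldsymbol\mu_k$ and

$$
U_k=\|\overline{\boldsymbol y}_k\|^2-\frac{\operatorname{tr}S_k}{N_k}=\frac1{N_k(N_k-1)}\sum_{j\ne l}\boldsymbol y_{kj}'\boldsymbol y_{kl}.
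$$

Expanding (1.1), we get

$$
W_{hg}-\|\boldsymbol\delta_{gh}\|^2=2\boldsymbol y'(\boldsymbol\delta_{gh}+\overline{\boldsymbol y}_g-\overline{\boldsymbol y}_h)+U_h-U_g-2\boldsymbol\delta_{gh}'\overline{\boldsymbol y}_h.\tag{2.2}
$$

The right-hand side has mean zero, and for $k=g,h$,

$$
\mathrm E[U_k^2]=\frac{2\tau_{kk}}{N_k(N_k-1)}=o(s^2),\qquad 
\mathrm E[(\boldsymbol\delta_{gh}'\overline{\boldsymbol y}_k)^2]=\frac{\boldsymbol\delta_{gh}'\Sigma_k\boldsymbol\delta_{gh}}{N_k}=o(s^2).\tag{2.3}
$$

Fix $\boldsymbol t=(t_h)_{h\ne g}\in\mathbb R^q$, and put

$$
\boldsymbol a=\sum_{h\ne g}\frac{2t_h}{\sigma_{hg}}\boldsymbol\delta_{gh},\qquad b_g=\sum_{h\ne g}\frac{2t_h}{\sigma_{hg}},\qquad b_h=-\frac{2t_h}{\sigma_{hg}}\quad(h\ne g).
$$

Then

$$
\boldsymbol t'\boldsymbol v_g=\boldsymbol a'\boldsymbol y+T+o_p(1),\qquad T=\sum_{k=1}^{q+1}\sum_{j=1}^{N_k}\frac{b_k}{N_k}\boldsymbol y'\boldsymbol y_{kj}.\tag{2.4}
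$$

With $B=\sum_kb_k^2\Sigma_k/N_k$ and $\nu=\operatorname{tr}B\Sigma_g$, the definition of $R_p$ reads

$$
\boldsymbol a'\Sigma_g\boldsymbol a+\nu=\boldsymbol t'R_p\boldsymbol t.\tag{2.5}
$$

In particular, both terms on the left are bounded.

*Step 2: conditioning on $\boldsymbol y$.* Given $\boldsymbol y$, the summands of $T$ are independent and centered. Their variances add up to $V=\boldsymbol y'B\boldsymbol y$. These variances are equal within each sample, so each is at most $V/n$. By Lemma A.1 (ii) and Hölder's inequality, a summand with variance $v$ has third absolute moment at most $(K+1)v^{3/2}$. Hence Lemma A.2 gives

$$
\big|\mathrm E[e^{\mathrm iT}\mid\boldsymbol y]-e^{-V/2}\big|\le(K+1)V^{3/2}/\sqrt n.
$$

Since $b_k=O(1/s)$, we have $\|B\|=O(\lambda/\tau)$. So, by Lemma A.1 (i),

$$
\mathrm E[(V-\nu)^2]\le K\operatorname{tr}\{(B\Sigma_g)^2\}\le K\|B\|\,\|\Sigma_g\|\,\nu=O(\lambda^2/\tau)\to0.
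$$

Thus $\mathrm E[e^{\mathrm iT}\mid\boldsymbol y]-e^{-\nu/2}\to0$ in probability, and also in mean because it is bounded. Multiplying by $e^{\mathrm i\boldsymbol a'\boldsymbol y}$ and taking expectations, we obtain from (2.4)

$$
\mathrm E[e^{\mathrm i\boldsymbol t'\boldsymbol v_g}]=e^{-\nu/2}\,\mathrm E[e^{\mathrm i\boldsymbol a'\boldsymbol y}]+o(1).\tag{2.6}
$$

*Step 3: the linear form.* We have $\boldsymbol a'\boldsymbol y=\sum_r\alpha_rz_r$, where $\boldsymbol\alpha=\Gamma_g'\boldsymbol a$ and $\|\boldsymbol\alpha\|^2=\boldsymbol a'\Sigma_g\boldsymbol a=O(1)$. We claim that

$$
\mathrm E[e^{\mathrm i\boldsymbol a'\boldsymbol y}]=e^{-\boldsymbol a'\Sigma_g\boldsymbol a/2}+o(1).\tag{2.7}
$$

Under (I), (A2′) gives $\|\boldsymbol\alpha\|\to0$, so both sides tend to $1$. Under (II), Lemma A.2 bounds the error by $K\|\boldsymbol\alpha\|^2\max_r|\alpha_r|$, which tends to $0$ by (A3).

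By (2.5)–(2.7), $\mathrm E[e^{\mathrm i\boldsymbol t'\boldsymbol v_g}]\to e^{-\boldsymbol t'R\boldsymbol t/2}$ for every $\boldsymbol t$. Lévy's continuity theorem completes the proof. □

The limit of $e_g$ follows. For $M>O$, let $F(\boldsymbol\ell\mid M)=\Pr(Z_h>\ell_h\text{ for all }h)$, where $\boldsymbol Z\sim\mathcal N(\boldsymbol 0,M)$. We add the following assumption.

(A4) For each $h\ne g$, $(c_g-c_h-\|\boldsymbol\delta_{gh}\|^2)/\sigma_{hg}$ has a finite limit $\ell_h$.

Hyodo et al. (2015) also require $\ell_h>0$, which is not needed.

**Corollary 2.1.** *Under (A4) and either (I) or (II), $R>O$ and $e_g\to1-F(\boldsymbol\ell\mid R)$.*

**Proof.** By (2.5), $\boldsymbol t'R_p\boldsymbol t\ge\sum_{h\ne g}4t_h^2\tau_{gh}/(N_h\sigma_{hg}^2)$, so $R>O$ by (2.1). The limit follows from Theorem 2.1 and Slutsky's theorem, since $\mathrm E[W_{hg}]=\|\boldsymbol\delta_{gh}\|^2$ and the boundary of an orthant is a null set for $\mathcal N(\boldsymbol 0,R)$. □

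## 3 Estimation of the misclassification probability

To use Corollary 2.1, one has to estimate $\|\boldsymbol\delta_{gh}\|^2$, $\tau_{gk}$ and $\beta_{hh'}=\boldsymbol\delta_{gh}'\Sigma_g\boldsymbol\delta_{gh'}$. Here $h,h'\ne g$, while $k=g$ and $h=h'$ are allowed. We keep the notation of Section 2 and take $n\ge4$.

For a statistic $H$, let $\operatorname{Av}H$ be its average over all permutations of the observations within each sample. Put $\boldsymbol w_{kj}=(\boldsymbol x_{k,2j-1}-\boldsymbol x_{k,2j})/\sqrt2$, which has mean $\boldsymbol 0$ and covariance matrix $\Sigma_k$. Unbiased estimators of the three quantities are

$$
\begin{aligned}
\widehat\Delta_h&=\|\overline{\boldsymbol x}_g-\overline{\boldsymbol x}_h\|^2-\operatorname{tr}S_g/N_g-\operatorname{tr}S_h/N_h,\\
\widehat\tau_{gk}&=\operatorname{Av}\{(\boldsymbol w_{g1}'\boldsymbol w_{k2})^2\},\\
\widehat\beta_{hh'}&=\operatorname{Av}\{(\boldsymbol x_{g3}-\boldsymbol x_{h3})'\boldsymbol w_{g1}\boldsymbol w_{g1}'(\boldsymbol x_{g4}-\boldsymbol x_{h'4})\}.
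\end{aligned}
$$

The first is the statistic of Chen and Qin (2010), and $\widehat\tau_{gg}$ is that of Chen et al. (2010) and Himeno and Yamada (2014).

Lemma A.3 shows that these are the estimators of Hyodo et al. (2015), with one correction. Their formula for $\widehat\beta_{hh}$ divides $\operatorname{tr}S_gS_h$ by $N_g$ instead of $N_h$. We regard this as a misprint, since the estimator is stated to be unbiased and the printed version has bias $\tau_{gh}(1/N_h-1/N_g)$. The results below concern the unbiased version.

Following that paper, put

$$
\widehat\sigma_{hg}^2=4\max\Big\{\widehat\beta_{hh}+\frac{\widehat\tau_{gg}}{N_g},0\Big\}+\frac{4\widehat\tau_{gh}}{N_h},\qquad
\widehat\sigma_{hg,h'g}=4\widehat\beta_{hh'}+\frac{4\widehat\tau_{gg}}{N_g},\qquad
\widehat\ell_h=\frac{c_g-c_h-\widehat\Delta_h}{\widehat\sigma_{hg}},
$$

and form $\widehat R$ in the same way as $R_p$. If every $\widehat\sigma_{hg}$ is positive and $\widehat R>O$, set

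$$
\widehat e_g=1-F(\widehat{\boldsymbol\ell}\mid\widehat R).
$$

Otherwise $\widehat e_g$ may be any statistic with values in $[0,1]$. This covers their ridge correction of $\widehat R$.

**Theorem 3.1** (Hyodo et al. (2015)). *Under (A4) and either (I) or (II), $\widehat e_g-e_g\xrightarrow{p}0$.*

**Proof.** It suffices to show

$$
\widehat\Delta_h-\|\boldsymbol\delta_{gh}\|^2=o_p(s),\qquad\widehat\tau_{gk}-\tau_{gk}=o_p(\tau),\qquad\widehat\beta_{hh'}-\beta_{hh'}=o_p(s^2).\tag{3.1}
$$

Indeed, truncation at $0$ cannot increase the error, so (2.1) and (3.1) give $\widehat\sigma_{hg}/\sigma_{hg}\xrightarrow p1$ and $(\widehat{\boldsymbol\ell},\widehat R)\xrightarrow p(\boldsymbol\ell,R)$. The assertion then follows from Corollary 2.1 and the continuity of $F$.

For the first relation in (3.1), write

$$
\widehat\Delta_h-\|\boldsymbol\delta_{gh}\|^2=2\boldsymbol\delta_{gh}'(\overline{\boldsymbol y}_g-\overline{\boldsymbol y}_h)+U_g+U_h-2\overline{\boldsymbol y}_g'\overline{\boldsymbol y}_h,
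$$

and use (2.3) and $\mathrm E[(\overline{\boldsymbol y}_g'\overline{\boldsymbol y}_h)^2]=\tau_{gh}/(N_gN_h)=o(s^2)$.

For the other two, note that permutations preserve the law of the data. So $\operatorname{Av}H$ has the same mean as $H$ and, by Jensen's inequality, no larger variance. We may therefore replace an estimator by any statistic whose average it is. Let $m=\lfloor n/4\rfloor$ and $K_1=4(K+1)$. For $M\ge O$ we have $\boldsymbol w_{k1}'M\boldsymbol w_{k1}\le\boldsymbol y_{k1}'M\boldsymbol y_{k1}+\boldsymbol y_{k2}'M\boldsymbol y_{k2}$, so Lemma A.1 (ii) gives

$$
\mathrm E[(\boldsymbol w_{kj}'M\boldsymbol w_{kj})^2]\le K_1(\operatorname{tr}M\Sigma_k)^2.\tag{3.2}
$$

Now $\widehat\tau_{gk}=\operatorname{Av}\{m^{-1}\sum_{j=1}^m(\boldsymbol w_{gj}'\boldsymbol w_{k,m+j})^2\}$. The $m$ terms are independent with mean $\tau_{gk}$. By two applications of (3.2), each has second moment at most $K_1\mathrm E[(\boldsymbol w_{g1}'\Sigma_k\boldsymbol w_{g1})^2]\le K_1^2\tau_{gk}^2$. Hence $\operatorname{Var}[\widehat\tau_{gk}]=O(\tau^2/n)$.

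Likewise, $\widehat\beta_{hh'}=\operatorname{Av}\{\boldsymbol u_1'S_*\boldsymbol u_2\}$, where

$$
S_*=\frac1m\sum_{j=1}^m\boldsymbol w_{gj}\boldsymbol w_{gj}',\quad
\boldsymbol u_1=\frac1m\sum_{j=2m+1}^{3m}(\boldsymbol x_{gj}-\boldsymbol x_{hj}),\quad
\boldsymbol u_2=\frac1m\sum_{j=3m+1}^{4m}(\boldsymbol x_{gj}-\boldsymbol x_{h'j})
$$

are independent. The vector $\boldsymbol u_1$ has mean $\boldsymbol\delta_{gh}$ and covariance matrix $(\Sigma_g+\Sigma_h)/m\le(2\lambda/m)I_p$. Thus $\mathrm E[\boldsymbol u_1'\Sigma_g\boldsymbol u_1]=\beta_{hh}+(\tau_{gg}+\tau_{gh})/m=O(s^2)$, and the same holds for $\boldsymbol u_2$ with $h'$ in place of $h$. Decompose

$$
\boldsymbol u_1'S_*\boldsymbol u_2-\beta_{hh'}=\boldsymbol u_1'(S_*-\Sigma_g)\boldsymbol u_2+(\boldsymbol u_1-\boldsymbol\delta_{gh})'\Sigma_g\boldsymbol u_2+\boldsymbol\delta_{gh}'\Sigma_g(\boldsymbol u_2-\boldsymbol\delta_{gh'}).
$$

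The second moments of the three terms are at most

$$
\frac{K_1}m\mathrm E[\boldsymbol u_1'\Sigma_g\boldsymbol u_1]\,\mathrm E[\boldsymbol u_2'\Sigma_g\boldsymbol u_2],\qquad
\frac{2\lambda^2}m\mathrm E[\boldsymbol u_2'\Sigma_g\boldsymbol u_2],\qquad
\frac{2\lambda^2}m\beta_{hh}.
$$

For the first bound, condition on $\boldsymbol u_1,\boldsymbol u_2$ and use the Cauchy–Schwarz inequality and (3.2). For the others, use $\Sigma_g^2\le\lambda\Sigma_g$. All three are $o(s^4)$ by (2.1), which proves (3.1). □

Since $|\widehat e_g-e_g|\le1$, bounded convergence gives asymptotic unbiasedness.

**Corollary 3.1.** *Under (A4) and either (I) or (II), $\mathrm E[\widehat e_g]-e_g\to0$.*

## 4 Concluding Remarks

We have proved the joint normality theorem of Hyodo et al. (2015) under both of its original sets of assumptions. The single factorization (2.6) replaces the two martingale arguments, and no filtration, spectral decomposition or fourth-moment formula for bilinear forms is needed for it. The factorization also shows why there are two sets of assumptions: they are two ways of securing (2.7). For the consistency of $\widehat e_g$, a three-term decomposition replaces the original eighteen-term variance calculation.

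## Appendix

The first two lemmas are all that Theorem 2.1 requires. The third serves only to identify the estimators of Section 3 with the original ones.

**Lemma A.1.** *Let $\boldsymbol y=\Gamma\boldsymbol\zeta$ and $\Sigma=\Gamma\Gamma'$, where $\boldsymbol\zeta$ has mean $\boldsymbol 0$ and covariance matrix $I_p$ and satisfies (C1). For $M\ge O$,*

(i) $\mathrm E[(\boldsymbol y'M\boldsymbol y-\operatorname{tr}M\Sigma)^2]\le K\operatorname{tr}\{(M\Sigma)^2\}$,

(ii) $\mathrm E[(\boldsymbol y'M\boldsymbol y)^2]\le(K+1)(\operatorname{tr}M\Sigma)^2$. *In particular,* $\mathrm E[(\boldsymbol u'\boldsymbol y)^4]\le(K+1)(\boldsymbol u'\Sigma\boldsymbol u)^2$ *for every* $\boldsymbol u\in\mathbb R^p$.

**Proof.** With $A=\Gamma'M\Gamma=(a_{ij})$,

$$
\boldsymbol y'M\boldsymbol y-\operatorname{tr}A=\sum_ia_{ii}(\zeta_i^2-1)+2\sum_{i<j}a_{ij}\zeta_i\zeta_j.
$$

By (C1), the terms are centered and pairwise uncorrelated. The variance is therefore at most $K\sum_ia_{ii}^2+4\sum_{i<j}a_{ij}^2\le K\operatorname{tr}A^2$, which is (i). Since $A\ge O$, we have $\operatorname{tr}A^2\le(\operatorname{tr}A)^2$, which gives (ii). The last assertion is the case $M=\boldsymbol u\boldsymbol u'$. □

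**Lemma A.2.** *For finitely many independent centered variables $X_j$ with finite third moments and variances $v_j$,*

$$
\big|\mathrm E[e^{\mathrm i\sum_jX_j}]-e^{-\sum_jv_j/2}\big|\le\sum_j\mathrm E|X_j|^3.
$$

**Proof.** Let $Z_j\sim\mathcal N(0,v_j)$, so that $\mathrm E|Z_j|^3\le2v_j^{3/2}\le2\mathrm E|X_j|^3$. The first two moments of $X_j$ and $Z_j$ agree, so Taylor's formula gives

$$
\big|\mathrm E[e^{\mathrm iX_j}]-e^{-v_j/2}\big|\le(\mathrm E|X_j|^3+\mathrm E|Z_j|^3)/6\le\mathrm E|X_j|^3.
$$

Now use $|\prod_j\xi_j-\prod_j\eta_j|\le\sum_j|\xi_j-\eta_j|$, valid when $|\xi_j|,|\eta_j|\le1$. □

**Lemma A.3.** *Write $N=N_g$, $S=S_g$, $\boldsymbol\varepsilon_j=\boldsymbol x_{gj}-\overline{\boldsymbol x}_g$, $\boldsymbol d_h=\overline{\boldsymbol x}_g-\overline{\boldsymbol x}_h$, $Q=\sum_j\|\boldsymbol\varepsilon_j\|^4/(N-1)$ and $L_h=\sum_j\|\boldsymbol\varepsilon_j\|^2\boldsymbol d_h'\boldsymbol\varepsilon_j$. Then, for $h,h'\ne g$,*

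$$
\begin{aligned}
\widehat\tau_{gh}&=\operatorname{tr}SS_h,\\
\widehat\tau_{gg}&=\frac{(N-1)\{(N-1)(N-2)\operatorname{tr}S^2+(\operatorname{tr}S)^2-NQ\}}{N(N-2)(N-3)},\\
\widehat\beta_{hh'}&=\boldsymbol d_h'S\boldsymbol d_{h'}-\frac{L_h+L_{h'}}{(N-1)(N-2)}-\mathbf 1_{\{h=h'\}}\frac{\operatorname{tr}SS_h}{N_h}\\
&\quad+\frac{2NQ-(N-1)(\operatorname{tr}S)^2-(N-1)^2\operatorname{tr}S^2}{N(N-2)(N-3)}.
\end{aligned}
$$

**Proof.** The first formula follows from $\operatorname{Av}\{\boldsymbol w_{kj}\boldsymbol w_{kj}'\}=S_k$.

Let $G_{ij}=\boldsymbol\varepsilon_i'\boldsymbol\varepsilon_j$, $M_2=\operatorname{Av}G_{12}^2$, $M_3=\operatorname{Av}\{G_{12}G_{13}\}$ and $M_4=\operatorname{Av}\{G_{12}G_{34}\}$. Put

$$
P=\sum_{i,j}G_{ij}^2=(N-1)^2\operatorname{tr}S^2,\quad D=\sum_iG_{ii}^2=(N-1)Q,\quad J=(\operatorname{tr}G)^2=(N-1)^2(\operatorname{tr}S)^2.
$$

The rows of $G$ sum to zero, so $\sum_i(\sum_{j\ne i}G_{ij})^2=D$ and $(\sum_{i\ne j}G_{ij})^2=J$. Expanding these squares and writing $(N)_r=N(N-1)\cdots(N-r+1)$, we find

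$$
M_2=\frac{P-D}{(N)_2},\qquad M_3=\frac{2D-P}{(N)_3},\qquad M_4=\frac{J+2P-6D}{(N)_4}.
$$

Substitution into $\widehat\tau_{gg}=\frac14\operatorname{Av}\{(G_{13}-G_{14}-G_{23}+G_{24})^2\}=M_2-2M_3+M_4$ gives the second formula.

For $\widehat\beta_{hh'}$, average first over the samples other than the $g$-th. This replaces $\boldsymbol x_{h3}$ and $\boldsymbol x_{h'4}$ by their sample means. When $h=h'$, it also produces the term $-\operatorname{tr}SS_h/N_h$, because $\operatorname{Av}\{(\boldsymbol x_{h3}-\overline{\boldsymbol x}_h)(\boldsymbol x_{h4}-\overline{\boldsymbol x}_h)'\}=-S_h/N_h$. By symmetry in the indices $1$ and $2$, what remains is

$$
\operatorname{Av}\{(\boldsymbol d_h+\boldsymbol\varepsilon_3)'(\boldsymbol\varepsilon_1\boldsymbol\varepsilon_1'-\boldsymbol\varepsilon_1\boldsymbol\varepsilon_2')(\boldsymbol d_{h'}+\boldsymbol\varepsilon_4)\}.
$$

The part containing both $\boldsymbol d_h$ and $\boldsymbol d_{h'}$ is $\boldsymbol d_h'S\boldsymbol d_{h'}$. The part containing neither is $M_3-M_4$, which is the last fraction in the statement. The sum of $G_{jl}$ over distinct $j,l$, both different from $i$, equals $2G_{ii}-\operatorname{tr}G$. Hence the part containing only $\boldsymbol d_h$ is

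$$
\operatorname{Av}\{\boldsymbol d_h'\boldsymbol\varepsilon_1(G_{14}-G_{24})\}=-\frac{L_h}{(N)_2}-\frac{2L_h}{(N)_3}=-\frac{L_h}{(N-1)(N-2)}.
$$

The part containing only $\boldsymbol d_{h'}$ is computed in the same way. □
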